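# Optimal retrieval of spin-glass ground states from noisy interactions: Exact results for mean-field models in a field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the ground state of a mean-field spin glass can be inferred from noisy couplings in the thermodynamic limit. The results hold for Gaussian mixed $p$-spin models with Ising or spherical spins, a nonzero uniform or Gaussian field, and Gaussian noise proportional to the strength of the couplings. Replica symmetry is not assumed. We identify the posterior mean of the ground state and show that a message-passing iteration computes it to any fixed accuracy in time linear in the number of couplings. For spherical spins, the posterior mean equals the thermal average of the noisy system at an explicit positive temperature, once any uniform field is rescaled, and no other temperature is optimal. This temperature stays positive as the noise vanishes exactly when the original model breaks replica symmetry at zero temperature. For Ising spins, no fixed temperature attains the optimum. A positive temperature still beats zero temperature if the field is uniform and either the noise is strong or the field is weak.

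## I. INTRODUCTION

An analog optimizer such as a quantum annealer [1] never holds exactly the Hamiltonian submitted to it. Every coupling is programmed with an error, and spin-glass ground states are sensitive to such errors. One would like to know how much of the intended ground state can still be recovered, and how the device should be operated to recover it.

For a ferromagnet, the answer comes from the theory of error-correcting codes. One should take the sign of the thermal average at the Nishimori temperature, because the Gibbs measure at that temperature is a posterior distribution [2, 3]. Nishimura, Nishimori, Ochoa and Katzgraber [4] asked what happens when the intended Hamiltonian is itself a spin glass. They found a positive optimal temperature numerically, estimated it in a replica-symmetric approximation, and called for an analytical theory and an explicit formula. A transverse-field version followed [5]. The difficulty is that the target now solves an optimization problem, and its posterior distribution is not given by a Gibbs measure of the noisy system.

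The closest rigorous results concern disorder chaos. For even $p$, Chen and Sen [6] and Chen, Handschy and Lerman [7] computed the overlap between the ground states of two correlated samples. Eldan [8] treated general $p$ in zero field. This overlap gives the length of the posterior mean but not its direction, so it provides no decoder. On the algorithmic side, Bolthausen [9] solved the Thouless–Anderson–Palmer equations by iteration, and Chen and Tang [10] showed that his iteration gives the thermal average at high temperature. Sellke [11] used a zero-temperature version as the first stage of an optimization algorithm with exactly known couplings.

Here we solve the retrieval problem for mean-field models in a field. We find the best possible overlap with the true ground state and an efficient decoder that attains it (Theorem 1). This includes models in which message passing provably fails to reach the ground-state energy when the couplings are known exactly [11]. We then show that spherical models have an exact analog of the Nishimori temperature (Theorem 2), whereas Ising models have none (Theorem 3).

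The proof first locates all near-ground states along the directions that message passing can generate. It then shows that nothing else about them is predictable. We use Bolthausen's conditioning [9], the uniform concentration for many replicas due to Subag and to Chen, Panchenko and Subag [12], and Chatterjee's idea of transferring information from strong to weak noise [13].

Section II defines the problem. The optimal decoder is derived in Sec. III and compared with thermal decoding in Sec. IV. Section V concludes, and the appendices contain the technical proofs.

## II. FORMULATION OF THE PROBLEM

For $x,y\in\mathbb R^N$ we write $(x,y)=x\cdot y/N$ and $\|x\|^2=(x,x)$. The configuration space $\Sigma_N$ is either $\{\pm1\}^N$ or the sphere $\|S\|=1$. The original Hamiltonian is
$$
H(S)=-X(S)-h\,\mathbf 1\cdot S,\qquad X(S)=\sum_{p\ge1}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}S_{i_1}\cdots S_{i_p}. \tag{1}
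$$
The couplings are independent centered Gaussians of variance $\sigma^2c_pN^{1-p}$, with $\sigma>0$ and finitely many nonzero $c_p$. Thus
$$
\mathbb E X(S)X(S')=N\xi(R),\qquad R=(S,S'),\qquad \xi(q)=\sigma^2\sum_pc_pq^p .
$$
We assume that $c_p>0$ for some $p\ge2$, that $h\ge0$, and that a field is present, $h+c_1>0$.

The target $S^0$ is a ground state of $H$. More generally, it may be any function of the couplings with $[H(S^0)-\min H]/N\to0$ in probability. We call such a configuration a near-ground state.

Each coupling receives independent centered Gaussian noise of variance $\gamma^2c_pN^{1-p}$, where $\gamma>0$. The noisy couplings $\tilde J$ define a polynomial $\tilde X$. Put
$$
t=\frac{\sigma^2}{\sigma^2+\gamma^2},\qquad \bar X=t\tilde X,\qquad W=X-\bar X. \tag{2}
$$
Then $\bar X$ and $W$ are independent, with covariance functions $t\xi$ and $(1-t)\xi$.

A decoder is any $D\in\Sigma_N$ computed from $\tilde J$, the model parameters and independent randomness. Its overlap with the target is
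$$
M_N=\mathbb E(S^0,D)=\mathbb E(v,D),\qquad v=\mathbb E[S^0\mid\tilde J]. \tag{3}
$$
For Ising spins the mean Hamming distance is $N(1-M_N)/2$.

The thermal decoder uses the noisy Hamiltonian
$$
\tilde H_\kappa(\tau)=-\kappa\tilde X(\tau)-h\,\mathbf 1\cdot\tau,\qquad\kappa>0. \tag{4}
$$
It returns the point of $\Sigma_N$ nearest to the thermal average $\langle\tau\rangle$ at temperature $T=1/\beta$. At $T=0$, $\langle\tau\rangle$ means a ground state. We denote its overlap by $M_N(T)$. For Ising spins and $\kappa=1$ this is the decoder of Ref. [4].

Our results are expressed through the Parisi solution. For $A\subset\Sigma_N$ let $F_\beta(A;Y)=\beta^{-1}\ln\int_Ae^{\beta Y}d\nu$, with $\nu$ the uniform probability measure, and let $F_\infty(A;Y)=\sup_AY$. For a nondecreasing, right-continuous, integrable $\zeta:[0,1)\to[0,\beta]$, solve
$$
\partial_q\Phi+\tfrac12\xi''\left[\partial_x^2\Phi+\zeta(\partial_x\Phi)^2\right]=0,\qquad\Phi(1,x)=\Lambda(x).
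$$
For Ising spins $\Lambda(x)=\beta^{-1}\ln\cosh\beta x$. For spherical spins $\Lambda(x)=x^2/2\omega_1+\omega_1/2-(1+\ln\beta\omega_1)/2\beta$, with a parameter $\omega_1>\int_0^1\xi''\zeta$. At $\beta=\infty$ we take the limits of these functions. The Parisi formula [6, 14–16] states that $F_\beta(\Sigma_N;-H)/N$ converges, in mean and in probability, to
$$
\mathcal P=\min\Big\{\mathbb E\Phi\big(0,h+\sqrt{\xi'(0)}Z\big)-\tfrac12\int_0^1q\xi''\zeta\,dq\Big\}. \tag{5}
$$
The minimum is over $\zeta$, and also over $\omega_1$ on the sphere. Throughout, $Z$ is an independent standard Gaussian.

For the minimizer, set $q_0=\inf\{q:\zeta(q)>0\}$, with $q_0=1$ if $\zeta\equiv0$, and $f=\partial_x\Phi(q_0,\cdot)$. At $\beta<\infty$ the system is replica symmetric if $\zeta=\beta\,1_{[q_0,1)}$. We use the following standard properties, recalled in Appendix A. The function $f$ is odd, strictly increasing and Lipschitz, with some constant $K$. Moreover $q_0>0$, and
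$$
\mathbb Ef(U)^2=q_0\quad\text{for }U\sim\mathcal N(h,\xi'(q_0)). \tag{6}
$$
For Ising spins $|f|<1$, and for spherical spins $f(x)=Lx$ with a constant $L>0$. For Ising spins at every $\beta$, and for spherical spins at $\beta=\infty$, we also use
$$
\xi''(q_0)\,\mathbb Ef'(U)^2\le1. \tag{7}
$$
Unless stated otherwise, $q_0,f,L$ refer to the original system at zero temperature. For the noisy system (4), whose covariance function is $\kappa^2\xi/t$, we write $\tilde q_0,\tilde f,\tilde L$ at the temperature under discussion.

## III. ANALYSIS OF THE OPTIMAL DECODER

For $0\le d\le\xi'(q_0)$ let $f_d(x)=\mathbb Ef\big(x+\sqrt{\xi'(q_0)-d}\,Z\big)$. Define
$$
\psi(q)=\mathbb E f_{t\xi'(q)}\big(h+\sqrt{t\xi'(q)}Z\big)^2=\sum_{n\ge0}\hat f_n^2\left(\frac{t\xi'(q)}{\xi'(q_0)}\right)^n, \tag{8}
$$
where $\hat f_n$ are the orthonormal Hermite coefficients of $f(h+\sqrt{\xi'(q_0)}Z)$. The function $\psi$ is convex and strictly increasing. It satisfies $\psi(0)>0$ because a field is present, and $\psi(q_0)<q_0$ by Eq. (6). It therefore has a unique fixed point $u$ in $[0,q_0]$. The sequence $u_0=0$, $u_{k+1}=\psi(u_k)$ increases strictly to $u$.

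Starting from $m^0=0$ and $y^0=h\mathbf 1+\nabla\bar X(0)$, iterate
$$
\begin{aligned}
m^{k+1}&=f_{t\xi'(u_k)}(y^k),\\
y^{k+1}&=y^k+\Pi_{k+1}\left[\nabla\bar X(m^{k+1})-\nabla\bar X(m^k)\right].
\end{aligned}\tag{9}
$$
Functions act coordinatewise, and $\Pi_k$ projects onto the orthogonal complement of $m^1,\dots,m^k$. The function $f$ does not depend on $N$. Once it is known, each step costs one gradient evaluation and $O(kN)$ further operations.

**Theorem 1.** *Under the assumptions of Sec. II, $\|v-m^k\|^2\to u-u_k$ in probability for every $k$. The largest overlap over all decoders converges to*
$$
M^*=\begin{cases}\mathbb E\big|f_d(h+\sqrt d\,Z)\big|,\quad d=t\xi'(u),&\text{Ising spins},\\[2pt] \sqrt u,&\text{spherical spins}.\end{cases}\tag{10}
$$
*The point of $\Sigma_N$ nearest to $m^k$ attains $M^*$ in the limit $N\to\infty$ followed by $k\to\infty$.*

The proof rests on three lemmas. To state them, we reveal the disorder gradually. An *exploration* is a sequence $e_1,e_2,\dots$, orthonormal for $(\cdot,\cdot)$, with spans $V_k$ and $V_0=\{0\}$. At step $k$ we reveal the values and gradients of $\tilde X$ and $W$ on $V_k$, together with some independent auxiliary Gaussians. Call the accumulated information $\mathcal F_k$. The vector $e_{k+1}$ must be chosen from the part of $\mathcal F_k$ that concerns $\tilde X$. Let $\Pi_k$ project onto $V_k^\perp$, and put $a(S)=((S,e_j))_{j\le k}$.

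**Lemma 1.** *Let $Y$ be $\tilde X$ or $W$, with covariance function $\xi_Y$. There are independent standard Gaussian vectors $g_\alpha\in\mathbb R^N$, labeled by multi-indices, such that at every step $k$*
$$
Y(S)=z(a(S))\cdot S+Y^\perp(S)+r(a(S)),\qquad z(a)=\sum_\alpha\vartheta_\alpha a^\alpha g_\alpha. \tag{11}
$$
*Here $\sum_\alpha\vartheta_\alpha^2a^\alpha a'^\alpha=\xi_Y'(a\cdot a')$, and $r$ is a polynomial with coefficients $O_P(\sqrt N)$. The $g_\alpha$ that first appear at step $k$ are $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. Given $\mathcal F_k$, the process $Y^\perp$ is centered Gaussian with covariance*
$$
N\left[\xi_Y(R)-\xi_Y(s)-\xi_Y'(s)(R-s)\right],\qquad s=a(S)\cdot a(S'). \tag{12}
$$
*Finally, $\Pi_k\nabla Y(m)=\Pi_kz(a(m))$ for $m\in V_k$.*

The Gaussian families belonging to $\tilde X$ and $W$ are independent, so the decomposition extends to linear combinations. We write $\tilde z$ for the field of $\tilde X$ and $\bar z=t\tilde z$.

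The rows $(g_{\alpha,i})_\alpha$ at different sites $i$ are independent and identically distributed. In one-site expectations, $z(a)$ denotes a single coordinate, extended to $a\in\ell^2$ by continuity in mean square. Let $\mathcal G_k$ be generated by one row of the Gaussians of $\tilde X$ up to step $k$.

An exploration is *regular* if there are orthonormal variables $E_k\in L^2(\mathcal G_{k-1})$ such that $e_k$ equals $E_k$ evaluated row by row, up to an error of norm $o_P(1)$. Every such sequence $E_k$ comes from a regular exploration, by Gram–Schmidt orthogonalization and the law of large numbers.

For $G$ in the closed span of the $E_k$ and a random vector $s$, we write $s\simeq G$ if
$$
\Big\|s-\sum_{j\le k}\mathbb E[GE_j]\,e_j\Big\|\to0
$$
in probability as $N\to\infty$ and then $k\to\infty$. The joint empirical distribution of finitely many such vectors converges, with second moments, to the law of the corresponding variables.

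**Lemma 2.** *Take a regular exploration and a Hamiltonian $-Y-h\mathbf 1\cdot S$ with $Y=X$ or $Y=\kappa\tilde X$. Let $q_0,f,f_d$ refer to this system at some $\beta\in(0,\infty]$. The recursion*
$$
a_{k+1}=\mathbb E\left[E_{k+1}f_{d_k}(h+z(a_{\le k}))\right],\qquad d_k=\xi_Y'(|a_{\le k}|^2), \tag{13}
$$
*defines a sequence with $|a|^2\le q_0$. It satisfies $a_k=\mathbb E[E_kf(U)]$, where*
$$
U=h+z(a)+\sqrt{\xi_Y'(q_0)-\xi_Y'(|a|^2)}\,Z .
$$
*If $S$ is a Gibbs sample, or a near-ground state when $\beta=\infty$, then $(S,e_k)\to a_k$ in probability for every $k$.*

**Lemma 3.** *There is $t_0>0$ such that $\limsup_N\mathbb E\|v\|^2\le u$ whenever $0<t<t_0$.*

These lemmas are proved in Appendices B and C.

*Proof of Theorem 1.* Set $a_k=\sqrt{u_k-u_{k-1}}$, $\mathsf m_0=0$, and
$$
\mathsf m_{k+1}=f_{t\xi'(u_k)}(h+\bar z(a_{\le k})).
$$
The variables $\bar z(a_{\le k})$ have independent increments and variances $t\xi'(u_k)$. Hence $(\mathsf m_k)_{k\ge1}$ is a martingale with $\mathbb E\mathsf m_k^2=u_k$, and the variables $E_k=(\mathsf m_k-\mathsf m_{k-1})/a_k$ are orthonormal.

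Orthonormalizing the iterates (9) gives a regular exploration with these $E_k$. To see this by induction, suppose that $y^k=h\mathbf 1+\bar z(a_{\le k})+o_P(1)$. Then $m^{k+1}$ and $e_{k+1}$ agree with $\mathsf m_{k+1}$ and $E_{k+1}$ evaluated row by row, up to $o_P(1)$, and the coordinates of $m^{k+1}$ tend to $a_{\le k+1}$. By Lemma 1,
$$
y^{k+1}-y^k=\Pi_{k+1}\left[\bar z(a_{\le k+1})-\bar z(a_{\le k})\right]+o_P(1).
$$
The bracket is independent of $V_{k+1}$, so the projection changes it by $o_P(1)$. This completes the induction.

Apply Lemma 2 to $X=\bar X+W$. Averaging over the field of $W$ turns the right side of Eq. (13) into $\mathbb E[E_{k+1}\mathsf m_{k+1}]=a_{k+1}$. Therefore $(S^0,e_k)\to a_k$. Taking conditional expectations gives $(v,e_k)\to a_k$, and so
$$
\|v\|^2\ge u-o_P(1). \tag{14}
$$

For the reverse inequality we vary the noise. The correlation between $J$ and $\tilde J$ is $\sqrt t$, so the Hermite expansion of $S^0$ gives
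$$
\mathbb E\|v\|^2=\sum_{n\ge0}\pi_{N,n}t^n,\qquad\pi_{N,n}\ge0,\qquad\sum_n\pi_{N,n}=1.
$$
By Eq. (8), each $u_k(t)$ is also a power series with nonnegative coefficients, whose sum is at most $q_0$. Vitali's theorem shows that $u(t)$ is analytic in the unit disk. Equation (14) and Lemma 3 give $\mathbb E\|v\|^2\to u(t)$ on $(0,t_0)$. A second use of Vitali's theorem extends this convergence to all $t<1$.

With Eq. (14) we obtain $\|v\|^2\to u$ in probability, and hence $\|v-m^k\|^2\to u-u_k$. By Eq. (3), the best overlap is $\mathbb E\sum_i|v_i|/N$ for Ising spins and $\mathbb E\|v\|$ for spherical spins, which yields Eq. (10). Using $m^k$ in place of $v$ loses at most $2\|v-m^k\|$. ∎

The theorem also covers the mean-field model of Ref. [4].

**Corollary.** *Consider the zero-field Sherrington–Kirkpatrick model whose couplings have a known mean $J_0/N$, and let $S^0$ be the ground state with nonnegative magnetization. Let $\mathcal P(h)$ be the zero-temperature value (5) for $\xi=\sigma^2q^2/2$. Suppose that $\mathcal P(J_0\mu)-J_0\mu^2/2$ has a unique maximizer $\mu_0$ on $[0,\infty)$, and that $\mu_0>0$. Then Theorem 1 holds for the centered couplings with $h=J_0\mu_0$. The supposition holds for all $J_0>2\mathcal P(0)$ outside a countable set.*

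*Proof.* For magnetization $m$ we have $m^2/2=\max_\mu(\mu m-\mu^2/2)$. The limiting ground-state energy per spin is therefore $-\max_\mu[\mathcal P(J_0\mu)-J_0\mu^2/2]$, and the magnetization of $S^0$ tends to $\mu_0$. Consequently $S^0$ is a near-ground state of Eq. (1) with $h=J_0\mu_0$. The maximum is convex in $J_0$, and every maximizer gives a subgradient $\mu^2/2$. Uniqueness can thus fail only countably often. Positivity follows from $\mathcal P(h)\ge h$. ∎

## IV. ANALYSIS OF THERMAL DECODING

For spherical spins, the fixed-point equation reads $u=L^2[h^2+t\xi'(u)]$.

**Theorem 2.** *Consider spherical spins and $\kappa=t$. At the temperature*
$$
T^*=\frac{1-u}{L}>0 \tag{15}
$$
*we have $\|\langle\tau\rangle-v\|\to0$ in probability, and $M_N(T^*)\to M^*$. Every other $T\in[0,\infty)$ has $\limsup_NM_N(T)<M^*$. As $\gamma\to0$, $T^*$ tends to $(1-q_0)/L$, which is positive exactly when $h^2+\xi'(1)<\xi''(1)$.*

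If the field is purely random, so that $h=0$, no rescaling is needed: the noisy Hamiltonian with $\kappa=1$ is optimal at temperature $T^*/t$. For the spherical Sherrington–Kirkpatrick model in a uniform field, $L=(\sigma^2+h^2)^{-1/2}$ and
$$
T^*=\frac{\sigma^2\gamma^2\sqrt{\sigma^2+h^2}}{h^2\sigma^2+h^2\gamma^2+\sigma^2\gamma^2}.
$$

For Ising spins, let $(U,x)$ be jointly Gaussian with
$$
\begin{gathered}
\mathbb EU=\mathbb Ex=h,\qquad \operatorname{Var}U=\xi'(q_0),\\
\operatorname{Var}x=\kappa^2\xi'(\tilde q_0)/t,\qquad\operatorname{Cov}(U,x)=\kappa\xi'(w).
\end{gathered}\tag{16}
$$

**Theorem 3.** *Consider Ising spins and any $\kappa>0$.*

*(a) The equation $w=\mathbb Ef(U)\tilde f(x)$ has a unique solution with $w^2\le q_0\tilde q_0$, and this solution is positive. At zero temperature, $M_N(0)\to w$. At every $T>0$ at which the noisy system is replica symmetric, $M_N(T)\to\mathbb Ef(U)\operatorname{sgn}x$.*

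*(b) For every $T\in[0,\infty)$, whether or not replica symmetry holds, $\limsup_NM_N(T)<M^*$.*

*(c) Let $c_1=0$ and $\kappa=1$. Suppose that $\gamma\ge\sqrt3\,\sigma$, or that $h$ is sufficiently small for the given $\xi$ and $\gamma$. Then $\lim M_N(T)>\lim M_N(0)$ for some finite $T>0$.*

The proofs use one more lemma.

**Lemma 4.** *In Lemma 2, suppose that $\beta<\infty$, the system is replica symmetric, and $|a|^2=q_0$. Then $\langle S\rangle\simeq\sum_ka_kE_k$.*

*Proof.* Replace $Y$ by $\lambda Y$. The mean of $F_\beta/N$ is convex in $\lambda$, with derivative $\beta[\xi_Y(1)-\mathbb E\langle\xi_Y(R)\rangle]$ at $\lambda=1$. Its limit is bounded above by the replica-symmetric functional with overlap $q_0$. This bound is exact at $\lambda=1$, where its derivative is $\beta[\xi_Y(1)-\xi_Y(q_0)]$. Hence $\mathbb E\langle\xi_Y(R)\rangle\to\xi_Y(q_0)$.

Put $r=|a_{\le k}|^2$ and $e=r^{-1/2}\sum_{j\le k}a_je_j$. Since $(S,e)\to\sqrt r$, contracting $p-1$ indices with $e$ gives
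$$
\langle R^p\rangle=\|\langle S^{\otimes p}\rangle\|^2\ge\|\langle(S,e)^{p-1}S\rangle\|^2=r^{p-1}\|\langle S\rangle\|^2+o_P(1).
$$
Sum over $p$ with the coefficients of $\xi_Y$ and let $k\to\infty$. We obtain $\limsup\mathbb E\|\langle S\rangle\|^2\le q_0=|a|^2$. Together with $(\langle S\rangle,e_k)\to a_k$, this proves the claim. ∎

To compare different temperatures we use a *complete* exploration, in which $E_1=1$ and the $E_k$ span $L^2(\mathcal G_\infty)$. To construct one, enumerate countable dense subsets of the spaces $L^2(\mathcal G_k)$, listing each function after it has been revealed, and orthonormalize. In a complete exploration, coordinatewise Lipschitz maps preserve the relation $\simeq$.

Let $a$ and $a'$ be the sequences of Lemma 2 for the original and noisy systems. Set
$$
y=h+t\tilde z(a),\qquad x=h+\kappa\tilde z(a').
$$
Completeness gives $\sum_ka_kE_k=\mathbb E[f(U)\mid\mathcal G_\infty]$. Taking norms yields $|a|^2=\psi(|a|^2)$, so $|a|^2=u$. Since $\|v\|^2\to u$,
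$$
v\simeq\sum_ka_kE_k=f_d(y),\qquad d=t\xi'(u). \tag{17}
$$
Similarly,
$$
\sum_ka_k'E_k=\tilde f(x). \tag{18}
$$
On the sphere, Eq. (18) holds because Gaussian smoothing leaves a linear function unchanged. For Ising spins, $|a'|^2$ is a fixed point of the map (8) built from the noisy system with $t$ replaced by $1$. This map is convex, analytic and positive at $0$. By Eqs. (6) and (7), it fixes $\tilde q_0$ with slope at most one. A smaller fixed point would force it to be the identity on an interval, which is impossible. Hence $|a'|^2=\tilde q_0$ and no smoothing remains. In both cases $a'\ne0$, because a field is present.

Finally, if $x=cy$ almost surely, comparing means and the coefficients of the $g_\alpha$ gives
$$
h=ch,\qquad\kappa\,a'^{\otimes(p-1)}=ct\,a^{\otimes(p-1)}\quad\text{whenever }c_p>0. \tag{19}
$$

*Proof of Theorem 2.* We first show that the noisy system at $\beta=L/(1-u)$ is replica symmetric with overlap $u$. By Talagrand's criterion [16], it suffices that, for all $s\in[0,1)$,
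$$
\int_u^s\left[L^2(h^2+t\xi'(r))-\int_0^r\Big(\frac{1-u}{1-\max(r',u)}\Big)^2dr'\right]dr\le0. \tag{20}
$$
For $s\le u$ the bracket equals $\psi(r)-r\ge0$, so Eq. (20) holds. For $s>u$ its left side equals
$$
\int_u^s(s-r)\left[tL^2\xi''(r)-\Big(\frac{1-u}{1-r}\Big)^2\right]dr.
$$
The integrand is nonpositive for $r\le q_0$ by Eq. (7). The integral over $r>q_0$ is nonpositive by Eq. (A2), since $t<1$ and $u<q_0$. This proves Eq. (20).

A replica-symmetric spherical system with overlap $u$ has $\tilde f(x)=\beta(1-u)x$ [6, Lemma 3]. Here this equals $Lx$. The recursions (13) for the two systems therefore coincide, so $a'=a$. Lemma 4 and Eq. (17) give $\|\langle\tau\rangle-v\|\to0$.

Now suppose that $M_N(T)\to\sqrt u$ along a subsequence. Then the direction of $\langle\tau\rangle$ approaches that of $v$. The coordinates of $\langle\tau\rangle$ tend to $a'$, so $a'=\lambda a$ and $\|\langle\tau\rangle\|\to\lambda\sqrt u$ for some $\lambda>0$. Equations (17) and (18) give $\tilde Lx=\lambda Ly$. Since $\kappa=t$ and $h+c_1>0$, Eq. (19) forces first $c=1$ and then $\lambda=1$. Thus $\langle\tau\rangle\simeq Ly$ and $\|\langle\tau\rangle\|^2\to u<1$, which excludes $T=0$.

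For $T>0$, Gaussian integration by parts with two replicas $\tau,\tau'$ gives
$$
\mathbb E\big(\langle\tau\rangle,\nabla\bar X(\mathbf 1)\big)=\beta t\,\mathbb E\big\langle\xi'((\mathbf 1,\tau))-\xi'((\mathbf 1,\tau'))(\tau,\tau')\big\rangle\to\beta t\xi'(a_1)(1-u).
$$
By Lemma 1, $\nabla\bar X(\mathbf 1)\simeq\bar z(1,0,\dots)$, so the same limit equals $Lt\xi'(a_1)$. Since $a_1=Lh$ and $h+c_1>0$, we have $\xi'(a_1)>0$. Hence $T=T^*$.

As $t\to1$, $u$ tends to a fixed point of the map (8) at $t=1$. The only such point in $[0,q_0]$ is $q_0$, by the argument following Eq. (18). Lastly, $q_0=1$ exactly when $h^2+\xi'(1)\ge\xi''(1)$ [6, Proposition 1]. ∎

*Proof of Theorem 3.* (a) Put $w=a\cdot a'$. The variables $U$ and $x$ of the complete exploration have the law (16), and Eq. (18) gives $w=\mathbb Ef(U)\tilde f(x)$. On $w^2\le q_0\tilde q_0$, the derivative of the right side is $\kappa\xi''(w)\mathbb Ef'(U)\tilde f'(x)$. By Cauchy–Schwarz and Eq. (7) for both systems, its modulus is at most $\sqrt t$. The right side is also positive at $w=0$. The solution is therefore unique and positive.

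At $T=0$, Eq. (17) and Lemma 2 give $(v,\tau)\to a\cdot a'$. In the replica-symmetric case $\tilde f(x)=\tanh\beta x$, and Lemma 4 gives $\langle\tau\rangle\simeq\tanh\beta x$. Since $x$ has a density, $M_N(T)\to\mathbb Ef_d(y)\operatorname{sgn}x=\mathbb Ef(U)\operatorname{sgn}x$.

(b) At $T=0$ we have $w=\mathbb Ef_d(y)\tilde f(x)<\mathbb E|f_d(y)|$, because $|\tilde f|<1$. Let $T>0$, and suppose that $M_N(T)\to M^*$ along a subsequence. Then
$$
\frac1N\,\mathbb E\sum_i|v_i|\,1\{D_i\ne\operatorname{sgn}v_i\}\to0. \tag{21}
$$
Choose a vector $s\simeq x$ by letting the depth of the exploration grow slowly with $N$. Test $\langle\tau\rangle$ against the vector with coordinates $\min\{(v_i)_+,(-s_i)_+\}$. Equations (18) and (21) give
$$
\mathbb E\left[\tilde f(x)\min\{f_d(y)_+,(-x)_+\}\right]\ge0.
$$
Hence $\Pr(y>0>x)=0$, and in the same way $\Pr(x>0>y)=0$.

Two jointly Gaussian variables with positive variances and almost surely equal signs satisfy $x=cy$ with $c>0$. Equation (19) makes $a'$ a multiple of $a$, so $\tilde f(cy)=\lambda f_d(y)$ for all real $y$. Letting $y\to\infty$ gives $\lambda=1$. This contradicts Eq. (A1), according to which $1-f_d$ has a Gaussian tail and $1-\tilde f$ decays no faster than exponentially.

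(c) Let $\mu=\mathbb Ef(U)$, and let $\tilde\mu=\mathbb E\tilde f(x)$ at $T=0$. These are the limiting ground-state magnetizations. Up to scale, the noisy model is the original model in the weaker field $h\sqrt t$. Thus $0<\tilde\mu\le\mu<1$.

Since $\xi'(0)=0$, the correlation coefficient of $U$ and $x$ is at most $\sqrt t\,w/\sqrt{q_0\tilde q_0}$. The Hermite expansion and Eq. (6) give, at $T=0$,
$$
w\le\mu\tilde\mu+\sqrt t\,w\sqrt{(1-\mu^2)(1-\tilde\mu^2)}\le\mu\tilde\mu+\sqrt t\,w(1-\tilde\mu^2).
$$
Hence $\lim M_N(0)<\mu$ whenever $\sqrt t\,(1+\tilde\mu)<1$. This condition holds for $\gamma\ge\sqrt3\sigma$. It also holds for small $h$. Indeed, inserting the zero-field minimizer in Eq. (5) gives $\mathcal P(0)\le\mathcal P(h)\le\mathcal P(0)+Ch^2$, so $\mu=O(h)$ by convexity.

For small $\beta$ the noisy system is replica symmetric (Appendix A). There $\tilde q_0=O(\beta^2)$, while $w\ge\mu\,\mathbb E\tanh\beta x\ge c\beta$ with $c>0$. Consequently $\operatorname{Cov}(U,x)>\operatorname{Var}x$ for small $\beta$. Given any $x<0$, the variable $U$ is then Gaussian with negative mean. Therefore
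$$
\lim M_N(T)=\mu-2\,\mathbb E\left[f(U)1\{x<0\}\right]>\mu.\qquad∎
$$

## V. CONCLUSION

For mean-field spin glasses in a field, the iteration (9) recovers as large an overlap with the ground state as the noisy couplings allow. A device that sees only these couplings cannot do better in the thermodynamic limit, even if it finds exact ground states. Thermal averaging performs the same computation for spherical spins at the temperature (15). For Ising spins it falls short, because no temperature reproduces the optimal response function $f_d$.

Two features differ from the replica-symmetric calculation of Ref. [4]. The overlap factorizes in that calculation, whereas the effective fields in Eq. (16) are always positively correlated. That calculation also gives a positive optimal temperature at vanishing noise, which was regarded as an artifact. Theorem 2 shows that this effect does occur in spherical models with broken replica symmetry, when $N\to\infty$ is taken first.

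The choice of criterion matters. Since $\mathbb E[H(S)\mid\tilde J]=\tilde H_t(S)$, zero temperature with $\kappa=t$ is optimal if one minimizes the expected original energy.

We have not treated finite-dimensional lattices, transverse fields, or thermal decoding with a ferromagnetic mean $J_0$. We also leave open whether a positive temperature beats zero temperature for Ising spins outside the range of Theorem 3(c).

## APPENDIX A: PROPERTIES OF THE PARISI SOLUTION

*Ising spins.* The regularity of $\Phi$ and the identities below are established in Refs. [7, 15, 17]. They concern only the functional (5), and use neither the parity of $p$ nor uniformity of the field. Let
$$
dx_s=\xi''\zeta\,\partial_x\Phi(s,x_s)\,ds+\sqrt{\xi''}\,dB_s,\qquad x_0=h+\sqrt{\xi'(0)}Z.
$$
Then $\partial_x\Phi(s,x_s)$ is a martingale. Its second moment $Q(s)$ satisfies $Q'=\xi''\,\mathbb E(\partial_x^2\Phi)^2$. Optimality of $\zeta$ implies that $r\mapsto\int_r^1\xi''(s)[Q(s)-s]ds$ is minimal on the support of $d\zeta$. The support meets $[0,1)$, and $Q(0)>0$ excludes $q_0=0$. The first- and second-order conditions at $q_0$ are Eqs. (6) and (7).

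For small $\beta$, the bound $\partial_x^2\Phi\le\beta$ gives $Q'<1$. The equation $Q(s)=s$ then has one solution, so the system is replica symmetric.

The martingale property also gives $f(x)=\mathbb E[\Lambda'(x_1)\mid x_{q_0}=x]$. The total drift is bounded by $\int\xi''\zeta<\infty$, and $\Lambda'$ is $\operatorname{sgn}$ at zero temperature and $\tanh(\beta\,\cdot)$ otherwise. Thus both response functions tend to $1$, and for $x\ge0$ and $\beta<\infty$,
$$
1-f_d(x)\le Ce^{-x^2/C},\qquad1-\tilde f(x)\ge C^{-1}e^{-2\beta x}. \tag{A1}
$$

*Spherical spins.* By rotation invariance, the random field only replaces $h^2$ by $h^2+\xi'(0)$ in the free energy. The solution $\Phi$ is $x^2/2\omega(q)$ plus a function of $q$, where $\omega(q)=\omega_1-\int_q^1\xi''\zeta$. For $\beta<\infty$, Eq. (6) is Lemma 3 of Ref. [6].

For $\beta=\infty$, Theorems 1 and 2 of Ref. [6] provide $L$ and $\zeta$ such that $\chi(q)=L-\int_0^q\zeta$ is positive on $[0,1]$ and
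$$
2\mathcal P=[h^2+\xi'(0)]L+\int_0^1(\xi''\chi+1/\chi).
$$
Moreover, $G(q)=h^2+\xi'(q)-\int_0^q\chi^{-2}$ satisfies $G(1)=0$ and $\int_s^1G\ge0$, with equality for $s$ in the support of $d\zeta$. Since $G(0)>0$, we have $q_0>0$. It follows that $G$ vanishes at $q_0$ and on the support, and that $G'(q_0)\le0$. These facts give Eqs. (6) and (7) for $f(x)=Lx$.

To match Eq. (5), take $\omega_1=1/\chi(1)$. Then $\omega-1/\chi=-\int_q^1\zeta G'=\zeta G$. In particular $\omega(q_0)=1/L$, so $f(x)=Lx$. Twice the functional (5) equals
$$
[h^2+\xi'(0)]L+\int_0^1(\xi''/\omega+\omega).
$$
The two integrands agree below $q_0$ and on the support. On a gap of the support, $\zeta$ is a positive constant and $\omega\chi=1$ at both ends. The integrals over the gap then agree because $(\omega\chi)'=\zeta(\xi''\chi-\omega)$ and $(\ln\omega\chi)'=\zeta(\xi''/\omega-1/\chi)$.

Finally, $\int_{q_0}^sG\le0$ for $s>q_0$. Concavity of $\chi$ gives $\chi(r)\ge L(1-r)/(1-q_0)$ for $r\ge q_0$. Hence
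$$
\int_{q_0}^s(s-r)\left[L^2\xi''(r)-\Big(\frac{1-q_0}{1-r}\Big)^2\right]dr\le0. \tag{A2}
$$

*A bound for restricted systems.* For any of our systems, put
$$
\varphi_d(x)=\mathbb E\Phi\big(q_0,x+\sqrt{\xi'(q_0)-d}\,Z\big)-\tfrac12\int_0^1q\xi''\zeta\,dq.
$$
Since $\zeta$ vanishes below $q_0$,
$$
\varphi_d'=f_d,\qquad0\le\varphi_d''\le K,\qquad\mathbb E\varphi_d(h+\sqrt d\,Z)=\mathcal P. \tag{A3}
$$

**Lemma 5.** *Fix $C_0$. There is a function $\eta(\delta)$, tending to zero with $\delta$, such that the following holds for $N\ge N(\delta)$. Let $A\subset\Sigma_N$, with $|A|\le(3/\delta)^N$ if $\beta=\infty$. Let $Y$ be a continuous centered Gaussian process on $A$ with*
$$
\left|N^{-1}\mathbb EY(S)Y(S')-\xi(R)+dR-c\right|\le C_0\delta
$$
*for some $c$ and some $d\in[0,\xi'(q_0)]$. Then, for $\|x\|\le C_0$,*
$$
\mathbb EF_\beta(A;Y+x\cdot S)\le\sum_i\varphi_d(x_i)+N\eta(\delta).
$$

*Proof.* We use Guerra's interpolation [18]. By $L^1$ continuity in $\zeta$, we may take $\zeta$ to be a step function that vanishes below $q_0$ and has finitely many values, all below $\beta$.

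First let $\beta<\infty$. Take the Ruelle cascade [19] associated with $\zeta/\beta$, with weights $w_\alpha$ and overlaps $q_{\alpha\alpha'}\in[q_0,1]$. It has a single leaf if $\zeta\equiv0$. Let $\theta(q)=q\xi'(q)-\xi(q)$. Let $Z_i(\alpha)$ and $Z_0(\alpha)$ be independent Gaussian processes with covariances $\xi'(q_{\alpha\alpha'})-d$ and $N\theta(q_{\alpha\alpha'})$. Define
$$
\begin{gathered}
Y_s=\sqrt s\,[Y(S)+Z_0(\alpha)]+\sqrt{1-s}\sum_iZ_i(\alpha)S_i+x\cdot S,\\
I(s)=\beta^{-1}\mathbb E\ln\sum_\alpha w_\alpha\int_Ae^{\beta Y_s}d\nu .
\end{gathered}
$$

The positivity principle [20, Theorem 1] provides a centered, conditionally Gaussian perturbation of the exponent, with variance bounded in terms of $\delta$ alone. Under the perturbed measure, the mean probability of $R<-\delta$ is at most $\delta$, uniformly in the underlying measure. Including it changes $I$ by $O_\delta(1)$. Integration by parts gives
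$$
I'(s)=-\frac{\beta N}2\,\mathbb E\big\langle\xi(R)-R\xi'(q_{\alpha\alpha'})+\theta(q_{\alpha\alpha'})\big\rangle+O(\beta\delta N)\le C\beta\delta N,
$$
because $\xi$ is convex on $[0,1]$.

At $s=0$, use $F_\beta(A;y\cdot S)\le\sum_i\Lambda(y_i)+O(\ln N)$. This is immediate for Ising spins. On the sphere it follows by restricting the Gaussian integral of $e^{\beta y\cdot S-\beta\omega_1S\cdot S/2}$ to a thin shell. The cascade identities [19] now solve the Parisi equation at $s=0$, and the process $Z_0$ contributes $\frac N2\int q\xi''\zeta$ at $s=1$. This proves the claim for $\beta<\infty$.

For $\beta=\infty$, run the same argument with counting measure on $A$ at inverse temperature $\beta'=\sqrt{\ln(3/\delta)/\delta}$. At $s=0$ use $\max_Ay\cdot S\le\sum_i\Lambda(y_i)$. The errors $\beta'\delta$ and $\ln|A|/N\beta'$ both vanish with $\delta$. ∎

## APPENDIX B: EXPLORATION OF THE DISORDER

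*Proof of Lemma 1.* For fixed $V_k$, write $Y$ in an orthonormal basis extending $e_1,\dots,e_k$. Its monomials have independent Gaussian coefficients. The values and gradients on $V_k$ reveal exactly the monomials of degree at most one in the remaining coordinates. Let $Y^\perp$ be the sum of the others. Expanding $\xi_Y$ about $s=a(S)\cdot a(S')$ gives Eq. (12).

Given $\mathcal F_{k-1}$, the law of the unrevealed part is invariant under rotations of $V_{k-1}^\perp$. The same description therefore holds by induction when $e_k$ is chosen adaptively.

Step $0$ reveals the linear term. Step $k\ge1$ reveals two kinds of terms. The first are finitely many monomials in $a$ alone, with coefficients $O_P(\sqrt N)$. The second are $\vartheta_\alpha a^\alpha g_\alpha\cdot S$ with $\alpha_k\ge1$, where $g_\alpha$ is conditionally standard Gaussian in $V_k^\perp$. Add to each $g_\alpha$ an independent standard Gaussian component in $V_k$. It then becomes standard in $\mathbb R^N$ and independent of the past. The correction is a polynomial in $a$ with coefficients $O_P(\sqrt N)$, which we absorb into $r$. The last assertion follows because $\nabla Y^\perp$ vanishes on $V_k$. ∎

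Below we use the standard bound $\sup_{\|b\|\le1}\|\nabla Y(b)\|\le C$, which holds with probability tending to one for each of our Hamiltonians [21]. On the sphere, rounding to a $\delta$-net of at most $(3/\delta)^N$ points therefore changes the energy by $O(\delta N)$.

*Proof of Lemma 2.* Put $U_k=h+z(a_{\le k})$. These variables have independent increments and variances $d_k$. Thus $f_{d_k}(U_k)$ is a martingale, with second moment at most $q_0$ by Eq. (6). It follows that $a_j=\mathbb E[E_jf_{d_k}(U_k)]$ for $j\le k+1$. Bessel's inequality gives $|a_{\le k+1}|^2\le q_0$, so the recursion can be continued. The same martingale gives $a_k=\mathbb E[E_kf(U)]$.

Assume that the first $k$ coordinates of $S$ converge. Fix $\varepsilon>0$ and consider the $\mathcal F_k$-measurable set
$$
A=\{S:\ |a(S)-a_{\le k}|\le2\delta,\ (S,e_{k+1})\ge a_{k+1}+\varepsilon\}.
$$
For spherical spins at $\beta=\infty$, round $S$ to a $\delta$-net and intersect $A$ with that net. For $\lambda>0$ let $x=h\mathbf 1+z(a_{\le k})+\lambda e_{k+1}$. By Eq. (11), with probability tending to one, every $S\in A$ satisfies
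$$
Y(S)+h\mathbf 1\cdot S\le Y^\perp(S)+x\cdot S-N\lambda(a_{k+1}+\varepsilon)+C\delta N.
$$

By Eq. (12), Lemma 5 applies conditionally on $\mathcal F_k$ with $d=d_k$. Gaussian concentration and the law of large numbers then bound $F_\beta(A;Y+h\mathbf 1\cdot S)/N$, up to $\eta(\delta)+C\delta+o_P(1)$, by
$$
\mathbb E\varphi_{d_k}(U_k+\lambda E_{k+1})-\lambda(a_{k+1}+\varepsilon)\le\mathcal P+\tfrac12K\lambda^2-\lambda\varepsilon.
$$
The inequality uses Eqs. (A3) and (13).

Take $\lambda=\varepsilon/K$ and then $\delta$ small. The bound falls below $\mathcal P-\varepsilon^2/4K$. Hence $A$ has vanishing Gibbs weight at $\beta<\infty$, and contains the rounded near-ground state with vanishing probability at $\beta=\infty$. Negative $\lambda$ treats the opposite deviation. This completes the induction. ∎

## APPENDIX C: THE POSTERIOR MEAN AT STRONG NOISE

*Proof of Lemma 3.* Take $t$ so small that $t\xi'(1)\le\xi'(q_0)$ and $t\xi''(1)K^2<1$. Then $\psi$ is defined on $[0,1]$ with slope below one, and $u$ is its only fixed point. Suppose that $\Pr(\|v\|\ge\sqrt u+2\varepsilon)\ge\varepsilon$ along a subsequence. We derive a contradiction using a large fixed integer $\ell$. The symbol $o_\ell(1)$ denotes errors that vanish as $\ell\to\infty$.

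*Selecting replicas.* Let $W^1,\dots,W^n$ be independent copies of $W$, and let $S^j$ be the target for $X^j=\bar X+W^j$. On the event above, each copy satisfies $(S^j,v/\|v\|)\ge\sqrt u+\varepsilon$ with conditional probability at least $\varepsilon$. On the sphere, round the copies to a $1/\ell$-net. Below, $\Sigma_N$ means that net.

Take $n$ large, depending only on $\ell$ and $\varepsilon$. By Ramsey's theorem, with probability at least $\varepsilon/2$ there are $\ell$ such copies whose mutual overlaps lie in an interval of length $1/\ell$. The number of possible selections does not depend on $N$, so the high-probability bounds below hold for all of them. Label the selected copies $1,\dots,\ell$ and let $\bar S$ be their average.

Let $\mathcal B$ be a union of $1/\ell$-nets of the spheres of radii $1/\ell,2/\ell,\dots,1$, with $|\mathcal B|\le\ell(3\ell)^N$. Choose $b\in\mathcal B$ within $2/\ell$ of $\bar S$, and put $q=\|b\|^2$. For large $\ell$ we have $\sqrt q\ge\sqrt u+\varepsilon/2$, and
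$$
|(S^j,b)-q|\le C/\ell,\qquad|(S^j,S^{j'})-q|\le C/\ell\quad(j\ne j'). \tag{C1}
$$

*A bound uniform in $b$.* For a fixed $b\in\mathcal B$, let $q=\|b\|^2$ and $d=t\xi'(q)$, and define
$$
\Gamma(b)=\min_{\|x\|\le C_0}\Big[\sum_i\varphi_d(x_i)-x\cdot b\Big].
$$
Here $C_0$ is a large constant independent of $\ell$. Call the minimizer $x_b$. Set
$$
Y_b(S)=\bar X(S)-\bar X(b)-\nabla\bar X(b)\cdot(S-b).
$$
On the band $|(S,b)-q|\le C/\ell$, differentiating the covariance of $\bar X$ gives
$$
N^{-1}\mathbb EY_b(S)Y_b(S')=t\left[\xi(R)-\xi(q)-\xi'(q)(R-q)\right]+O(1/\ell). \tag{C2}
$$

Let $\Omega_b$ be the maximum, over all $\ell$-tuples obeying Eq. (C1), of
$$
\frac1\ell\sum_j\left[Y_b(S^j)+W^j(S^j)+x_b\cdot(S^j-b)\right].
$$
Maximize each term separately over the band. By Eq. (C2), Lemma 5 applies to $Y_b+W^j$ and gives $\mathbb E\Omega_b\le\Gamma(b)+No_\ell(1)$.

By Eqs. (C1) and (C2), the Gaussian process being maximized has variance $O(N/\ell)$. Hence $\Omega_b$ exceeds its mean by $N\rho$ with probability at most $e^{-N\ell\rho^2/C}$. Taking $\rho$ to be a large multiple of $\sqrt{\ln\ell/\ell}$ permits a union bound over $\mathcal B$. With probability tending to one,
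$$
\Omega_b\le\Gamma(b)+No_\ell(1)\quad\text{for all }b\in\mathcal B.
$$

For the selected copies,
$$
\frac1\ell\sum_j\left[X^j(S^j)+h\mathbf 1\cdot S^j\right]\le\bar X(b)+h\mathbf 1\cdot b+\Omega_b+\left[\nabla\bar X(b)+h\mathbf 1-x_b\right]\cdot(\bar S-b).
$$
The last term is $O(N/\ell)$. The left side is at least $N[\mathcal P-o_\ell(1)]$, because each copy is a rounded near-ground state. Thus, with probability bounded away from zero, some $b\in\mathcal B$ with $\|b\|\ge\sqrt u+\varepsilon/2$ satisfies
$$
\bar X(b)+h\mathbf 1\cdot b+\Gamma(b)\ge N[\mathcal P-o_\ell(1)]. \tag{C3}
$$

*Maximizing over $b$.* On a shell $\|b\|^2=q$ we have $t[\xi(q)-\xi(R)]\le d(q-R)$ for $|R|\le q$. By the Sudakov–Fernique inequality, the expected maximum of the left side of Eq. (C3) over the shell is at most
$$
\mathbb E\max_b\,[y\cdot b+\Gamma(b)],\qquad y=h\mathbf 1+\sqrt d\,g,
$$
where $g$ is a standard Gaussian vector.

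In the definition of $\Gamma(b)$, choose $x=y+[b-f_d(y)]/K$. With probability tending to one, this choice is admissible for all $b$. On the complementary event take $x=0$, which contributes $o(N)$ to the expectation. Since $\varphi_d''\le K$,
$$
y\cdot b+\Gamma(b)\le\sum_i\varphi_d(y_i)-\frac N{2K}\|b-f_d(y)\|^2.
$$
Now $\sum_i\varphi_d(y_i)/N\to\mathcal P$ and $\|f_d(y)\|^2\to\psi(q)$. By Gaussian concentration, the left side of Eq. (C3) is therefore at most
$$
N\left[\mathcal P-\frac{\big(\sqrt q-\sqrt{\psi(q)}\big)^2}{2K}+o_P(1)\right]
$$
on each of the $\ell$ shells. For $\sqrt u+\varepsilon/2\le\sqrt q\le1$, the subtracted term has a positive lower bound independent of $\ell$. This contradicts Eq. (C3) for large $\ell$. Since $\varepsilon$ was arbitrary and $\|v\|\le1$, the lemma follows. ∎
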